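# A Near-Optimally Competitive Bi-directional Algorithm for Motion Planning on Geometric Roadmaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bi-directional search and lazy evaluation are standard ways to save collision checks. This paper studies how close they come to the fewest checks that a query requires, when the task is to find an exactly shortest valid path in a given roadmap. We compare, instance by instance, with the best correct planner, which may be tailored to the obstacles and may check anywhere. Take $n$ uniform samples in $[0,1]^d$, with $n$ large, and connection radius $5\sqrt d\,(24\log n/n)^{1/d}$. With high probability, for all obstacle sets at once, a simple lazy bi-directional planner makes in expectation at most $48(n/\log n)^{1/d}$ times as many point checks as the best planner. For fixed $d$ and a query across the cube, no planner has a ratio of smaller order, and every planner that grows only a forward tree has ratio $\Omega(n/\log n)$. When edges are checked instead of points, the optimal ratio is $n^{1/d}$ up to a factor $O((\log n)^{1/d})$. Our planner supplements its two trees with one random check per round. For point checks on lattices, we use Plünnecke's commutative graphs to show that the two trees alone achieve the analogous bound, apart from checks spent on ties with the optimal cost.

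## I. Introduction

Motion planning asks for a short collision-free path between two configurations of a robot. Sampling-based planners such as PRM\* [1] and FMT\* [2] replace the configuration space by a roadmap and learn about the obstacles through a collision checker. Checks are often the dominant cost. Lazy planners [3], [4] save them by postponing each check until it matters, and bi-directional planners save them by growing a tree from each end of the query.

Starek et al. [5] combined the two ideas in BFMT\* and proved its asymptotic optimality. They estimated from volumes that the second tree saves a factor of about $2^{d-1}$ in lightly cluttered spaces, and they observed little gain in traps and mazes. Recent lazy bi-directional planners also guarantee that the trees meet in the middle [6]. These results leave a basic question open: *is searching from the two ends close to the best possible strategy on every query?* A planner may check any part of a roadmap, and a few checks far from both ends might settle a query on which two trees would grow very large.

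The classical optimality theorems do not cover such planners. The optimality of A\* [7] and the near-optimality theory of bi-directional heuristic search [8], [9] compare only with algorithms that expand outward from the ends. Haeupler et al. [10] prove that bi-directional Dijkstra is instance-optimal among all algorithms on weighted multigraphs (see [11] for simple graphs). There the graph is unknown, and the proof hides a new cheap edge between the two trees, which is impossible on a known roadmap. Haghtalab et al. [12] bound the cost of lazy search when edges fail independently, but their instance-wise result needs an edge selector that knows the obstacles.

The closest work compares the number of queries with the size of a smallest certificate. Thraves Caro et al. [13] obtain a ratio below 2 on complete graphs with hidden positive lengths. For general set systems, there is a ratio about equal to the size of the largest candidate solution [14]. In a maze with connection radius $r$, that size can be of order $r^{-d}$.

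*Statement of Contributions*: We show that the optimal ratio for point checks has order $1/r$ in fixed dimension. To our knowledge, this is the first such result for geometric roadmaps against unrestricted planners.

1. Section III describes a lazy bi-directional planner, FLR. Section IV proves that for point checks on evenly spread samples in a convex space of diameter $D$, with no ties in cost, its ratio is $O(D/r)$. The constant depends on neither the dimension nor the obstacles. For edge checks on uniform samples in the cube, the ratio is $O_d(n^{1/d})$.
2. Section V treats planners that make point checks only at the fronts of their two trees. On a lattice with $N$ points per side, they are within a factor $8dN$ of every planner, apart from ties with the optimal cost. An approximate version holds for evenly spread samples.
3. Section VI proves lower bounds on uniform samples: order $1/r$ for all planners and, for point checks, order $1/r^d$ for forward planners.

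Except in Corollary 1, we count collision checks and not running time.

## II. Problem Definition

Let $\mathcal X\subset\mathbb R^d$, $d\ge2$, be a compact convex configuration space of diameter $D$. Let $S\subset\mathcal X$ be a finite set of samples containing a start $s$ and a goal $t\ne s$. As in Lazy PRM [3], samples are placed without regard to obstacles.

The *roadmap* joins samples at distance at most $r$, where $0<r\le D$. Its maximum degree is $\Delta$. A *walk* is a sequence of samples in which consecutive ones are equal or adjacent, and a *path* is a walk without repetitions. The cost $c(W)$ of a walk is its Euclidean length. We write $\rho(x,y)$ for the least cost of a walk from $x$ to $y$, ignoring obstacles. The roadmap is *tie-free* if distinct $s$–$t$ paths have distinct costs.

We consider two kinds of collision check. In the *point model*, used with occupancy grids, the *items* to be checked are the samples. In the *edge model*, used in [4], [5], the items are the edges. An *instance* labels every item valid or invalid, and a check reveals one label. Small round obstacles realize every labeling in the point model, and also in the edge model if no three samples are collinear.

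A path is valid if all its items are valid. Let $J$ be the least cost of a valid $s$–$t$ path, with $J=\infty$ if there is none.

> **Roadmap planning problem**: Given the roadmap and a collision checker, return a valid $s$–$t$ path of cost $J$, or report that $J=\infty$.

A randomized planner is *correct* if it solves every instance with probability at least $3/4$. For a given instance, $\mathrm{OPT}$ is the infimum, over correct planners, of the expected number of checks on that instance. The *competitive ratio* of a planner is the largest ratio, over instances, of its expected number of checks to $\mathrm{OPT}$. Planners that are only approximately optimal on the roadmap, such as FMT\* and BFMT\*, are not among the competitors. Remark 2 explains why they cannot be included.

Finally, we define evenly spread samples. The set $S$ is *$(\varepsilon,\beta)$-balanced* if, for some $\nu>0$, the space $\mathcal X$ can be partitioned into measurable *cells* $C$ of positive volume with
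$$\operatorname{diam}C\le\varepsilon r,\qquad \nu\le\frac{|S\cap C|}{\operatorname{vol}C}\le\beta\nu .$$
We write $m$ for the least number of samples in a cell, and set
$$T=\lceil 2D/r\rceil\ge2 .$$
Logarithms are natural, and a subscript $d$ marks constants that depend only on $d$.

## III. The FLR Algorithm

### A. High-level description

Lazy shortest-path search [3], [4] repeatedly computes the cheapest path that has not been ruled out, and checks part of it. Checking the first unchecked item grows a tree of verified paths from $s$. Checking the last grows one from $t$. Dellin and Srinivasa [4] found that alternating between the two was, on average, the best of their simple rules.

The First–Last–Random planner (FLR) adds one uniformly random check. Its analysis separates two situations. If the two trees stay far apart in cost for many rounds, a large barrier lies between them, and every correct planner must examine it. If the trees are close in cost, few items lie between them, and the random check often falls on an item that a correct planner needs.

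### B. Detailed description

**Algorithm 1: FLR**

```
repeat
    P ← a cheapest s–t path with no item known to be invalid
        (among these, one with the fewest edges)
    if there is no such path, return Infeasible
    if every item of P has been checked, return P
    among the unchecked items of P, select the first, the last,
        and one uniformly at random
    check the selected items
```

FLR always terminates with a correct answer, because every round checks a new item and no valid path is ever ruled out. In the edge model, its solution therefore costs no more than any path that FMT\* or BFMT\* builds from the same samples and radius.

In round $i$, the *gap* is the shortest subpath of the candidate $P$ that contains all its unchecked items. Let it run from $a_i$ to $b_i$ and have cost $\gamma_i$. Let $g_i$ be the cost of $P$ from $s$ to $a_i$, and $h_i$ its cost from $b_i$ to $t$. The *key* of the round is $g_i+\gamma_i+h_i$. Three properties are immediate.

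- **(P1)** The key is at most $J$, and $\gamma_i\ge\rho(a_i,b_i)$.
- **(P2)** There are paths from $s$ to $a_i$ and from $b_i$ to $t$, of costs $g_i$ and $h_i$, whose items are all valid, except possibly $a_i$ and $b_i$ in the point model.
- **(P3)** A sample occurs at most $\omega$ times among the $a_i$ and at most $\omega$ times among the $b_i$. Here $\omega=1$ in the point model and $\omega=\Delta$ in the edge model.

A *$\lambda$-round* is a round with key at most $\lambda$. Every round is a $J$-round.

### C. Variations

In the point model, we call each of the following variations a *two-tree planner*.

The first is Algorithm 1 without the random check. It is essentially the Alternate rule of [4].

The second is front-to-front search [15], expanding in pairs as in [9]. For an unchecked sample $x$, let $g(x)$ be the least cost of a path from $s$ to $x$ whose other samples are known to be valid. Define $h(x)$ in the same way from $t$. Each round checks a pair $a,b$ of unchecked samples, possibly equal, that minimizes the key $g(a)+\rho(a,b)+h(b)$. The search stops when no key is below the cost of the cheapest verified $s$–$t$ path, taken as $\infty$ if there is none.

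On a valid path that is not yet verified, the first and last unchecked samples have key at most the cost of the path. So the second variation is correct, and it satisfies (P1)–(P3) with $\gamma_i=\rho(a_i,b_i)$.

## IV. Competitiveness of FLR

We first show that every correct planner must spend checks on every cheap walk between the two trees. We then construct such walks with little overlap, and combine the two facts.

### A. Certificates

Fix an instance and a threshold $\lambda\le J$. A set of items is *$\lambda$-decisive* if it is either

- the nonempty set of invalid items on some $s$–$t$ path of cost at most $\lambda$, or
- a single item of a valid $s$–$t$ path of cost at most $\lambda$.

A *$\lambda$-certificate* is a nonnegative weighting $p$ of the items that gives every $\lambda$-decisive set weight at least 1. Let $\kappa(\lambda)$ be the least total weight of a $\lambda$-certificate. The next lemma is the standard fractional-certificate bound from query complexity (compare [16]).

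**Lemma 1 (Certificates bound every planner).** *If $\lambda<J$, or $J=\infty$, or the roadmap is tie-free, then $\kappa(\lambda)\le2\,\mathrm{OPT}$.*

*Proof.* Let $F$ be $\lambda$-decisive, and form a second instance by reversing the labels of $F$. If $F$ is of the first kind, its path costs strictly less than $J$ under each hypothesis, so the optimal cost drops. The second kind occurs only when $\lambda=J<\infty$. The roadmap is then tie-free, and the unique optimal path becomes invalid. In both cases, no answer is correct for both instances.

Run a correct planner on the two instances with the same random choices. The runs agree until an item of $F$ is checked, so this happens with probability at least $3/4-1/4=1/2$. Give each item twice the probability that it is checked on the original instance. This is a $\lambda$-certificate, and its weight is at most twice the expected number of checks. ∎

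For a walk $W$, let $p(W)$ be the weight of its set of items.

**Lemma 2 (Certificates separate the trees).** *Let $p$ be a $\lambda$-certificate, let $i,j$ be rounds, and let $W$ be a walk from $a_i$ to $b_j$ with*
$$g_i+c(W)+h_j\le\lambda .$$
*In the edge model, assume that the inequality is strict. Then $p(W)\ge1$.*

*Proof.* Extend $W$ by the paths in (P2) and remove cycles. This gives an $s$–$t$ path $P$ of cost at most $\lambda$ whose invalid items all belong to $W$. If there are any, they form a decisive set.

Otherwise $J\le c(P)\le g_i+c(W)+h_j\le\lambda\le J$. Equality holds throughout, so we are in the point model and no cycle was removed. Then $a_i$ lies on the valid path $P$, and $\{a_i\}$ is decisive. ∎

### B. Linking by transport

The geometric input is the following known form of displacement convexity.

**Theorem 1 (Transport does not concentrate mass).** *Let $Z_0,Z_1$ be random points of $\mathcal X$ with densities at most $A$. There is a coupling that minimizes $\mathbb E\|Z_0-Z_1\|$ and under which $Z_\tau=(1-\tau)Z_0+\tau Z_1$ has density at most $A$ for every $\tau\in[0,1]$.*

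For the coupling that minimizes $\mathbb E\|Z_0-Z_1\|^q$, the density bound is due to McCann [17] when $q=2$, and it holds for every $q>1$ [18, Prop. 7.29]. Theorem 1 follows by taking a weak limit along a sequence $q\downarrow1$. The density bound is preserved by weak limits, and the costs converge uniformly.

**Lemma 3 (Linking).** *Let $S$ be $(1/4,\beta)$-balanced. Take two lists of $k$ samples, in each of which no sample occurs more than $\omega$ times. There is a random walk of cost at most $Tr$, from a sample in the first list to a sample in the second, that contains any given item with probability at most $K/k$. Here*
$$K=\beta(T+1)\ \text{ in the point model},\qquad K=2\beta T\Delta/m\ \text{ in the edge model}.$$

*Proof.* Let $Z_0$ be uniform in the cell of a uniformly random entry of the first list. On a cell $C$, its density is at most
$$\frac{\omega|S\cap C|}{k\operatorname{vol}C}\le\frac{\omega\beta\nu}{k}.$$
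Define $Z_1$ in the same way from the second list, and couple $Z_0,Z_1$ by Theorem 1.

Given $Z_0,Z_1$, make the following choices independently. Let $x_0$ be a uniform entry of the first list in the cell of $Z_0$, and $x_T$ a uniform entry of the second list in the cell of $Z_1$. For $0<l<T$, let $x_l$ be a uniform sample in the cell of $Z_{l/T}$. Then
$$\|x_l-x_{l+1}\|\le r/4+D/T+r/4\le r,$$
so $x_0,\dots,x_T$ is a walk of cost at most $Tr$.

For $0<l<T$ and a sample $x$ in a cell $C$,
$$\Pr[x_l=x]\le\frac{\omega\beta\nu}{k}\cdot\frac{\operatorname{vol}C}{|S\cap C|}\le\frac{\omega\beta}{k}.$$
The same bound holds for $l=0,T$, since $x_0$ and $x_T$ are uniform entries of their lists. Summing over $l$ proves the claim for points.

For edges, at least one of $l,l+1$ lies strictly between $0$ and $T$. Given all the other choices, that sample takes any prescribed value with probability at most $1/m$. Hence $\Pr[(x_l,x_{l+1})=(x,y)]\le\omega\beta/(km)$. Sum over the $T$ steps and the two orientations. ∎

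### C. Competitive ratio

**Lemma 4 (Number of rounds).** *Let $S$ be $(1/4,\beta)$-balanced, and suppose that every gap of cost at most $Tr$ has at most $U$ items. For every instance and every $\lambda\le J$, the expected number of $\lambda$-rounds of FLR is at most $(2K+U)\kappa(\lambda)$.*

*Proof.* Fix a $\lambda$-certificate $p$ of weight $\kappa=\kappa(\lambda)$. Call a $\lambda$-round *long* if $\gamma_i>Tr$, and *short* otherwise.

*Long rounds.* Suppose that a run has $k'\ge1$ long rounds. Sort them by $g_i$ and put $k=\lceil k'/2\rceil$. If $i$ is among the first $k$ and $j$ among the last $k$, then $g_i\le g_j$, so
$$g_i+Tr+h_j<g_j+\gamma_j+h_j\le\lambda .$$
Apply Lemma 3 to the $a_i$ of the first $k$ rounds and the $b_j$ of the last $k$. By Lemma 2, the resulting walk always has weight at least 1. Therefore $1\le\mathbb E\,p(W)\le K\kappa/k$, and $k'\le2K\kappa$.

*Short rounds.* The unchecked items of the candidate contain a decisive set. Indeed, its invalid items are all unchecked, and if it has none, then each of its items is decisive. In a short round, the random item therefore has conditional expected weight at least $1/U$. The random items of different rounds are distinct, so their total weight is at most $\kappa$. Hence the expected number of short rounds is at most $U\kappa$. ∎

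The second half of this proof is the familiar charging argument for small candidate sets (compare [14]). The first half makes the bound independent of the length of the solution.

**Theorem 2 (Balanced samples).** *Let $S$ be $(1/4,\beta)$-balanced. In the point model, for every instance and every $\lambda\le J$, the expected number of checks in the $\lambda$-rounds of FLR is at most*
$$6(\beta+1)(T+1)\,\kappa(\lambda).$$
*If the roadmap is tie-free, the competitive ratio of FLR is at most $48(\beta+1)D/r$.*

*Proof.* Samples two steps apart on a candidate are more than $r$ apart. Otherwise, dropping the sample between them would remove an edge without increasing the cost. So a gap of cost at most $Tr$ has fewer than $2T$ edges, and we may take $U=2T$.

Each round makes at most three checks, so Lemma 4 gives the first claim. For the second, take $\lambda=J$ and use Lemma 1 and $T+1\le4D/r$. ∎

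We can now prove the main result for random roadmaps.

**Theorem 3 (Random samples).** *Let $S$ consist of $s$, $t$ and $n\ge2$ independent uniform points of $[0,1]^d$, and let*
$$5\sqrt d\left(\frac{24\log n}{n}\right)^{1/d}\le r\le\sqrt d .$$
*With probability at least $1-3/n$ over the samples, the competitive ratio of FLR is at most*

- *$240\sqrt d/r\le48\,(n/\log n)^{1/d}$ in the point model;*
- *$O_d(n^{1/d})$ in the edge model.*

The lower limit on $r$ exceeds the BFMT\* radius for the obstacle-free cube by a factor that is bounded independently of $d$ and $n$. The obstacles may be chosen after the samples are drawn.

*Proof.* *Ties.* Two distinct $s$–$t$ paths differ in an edge with a random endpoint $x$. With the other samples fixed, their difference in cost is a constant plus a nonempty sum $\sum\pm\|x-y_l\|$ over distinct points $y_l$. This function of $x$ is analytic on the connected set $\mathbb R^d\setminus\{y_l\}$. It is not constant, since it is not differentiable at the $y_l$. Its zero set is therefore null, so the roadmap is almost surely tie-free.

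*Balance.* Put $L=\lceil4\sqrt d/r\rceil\le5\sqrt d/r$. Divide the cube into $L^d$ half-open cubical cells, closed at the outer boundary. Their diameter is at most $r/4$. Each receives on average $\mu=nL^{-d}\ge24\log n$ random samples. By Chernoff's bound, a count differs from $\mu$ by more than $\mu/2$ with probability at most $2e^{-\mu/12}\le2n^{-2}$. So with probability at least $1-2/n$, counting $s$ and $t$,
$$\mu/2\le|S\cap C|\le2\mu\quad\text{for every cell }C. \tag{1}$$
Then $S$ is $(1/4,4)$-balanced, and Theorem 2 gives the bound for points.

*Edges.* A ball of radius $r$ meets $O_d(1)$ cells, so (1) implies
$$\Delta=O_d(\mu). \tag{2}$$
Hence $K=O_d(1/r)=O_d(n^{1/d})$, and it remains to bound $U$.

Let $\zeta_d$ be the volume of the unit ball, and put $\theta=(e\,d!\,\zeta_d\,n)^{1/d}$. Then $\int_{\mathbb R^d}e^{-\theta\|x\|}dx=1/(en)$. By Markov's inequality, the expected number of sequences of $l+1$ distinct random samples with total length at most $Tr$ is at most
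$$n^{l+1}e^{\theta Tr}(en)^{-l}=n\,e^{\theta Tr-l}.$$
This is at most $1/n$ for $l=\lceil\theta Tr+2\log n\rceil$. A gap contains $s$ or $t$ only as an endpoint, so with probability at least $1-1/n$ we may take $U=l+1$. Since $Tr\le3\sqrt d$, this is $O_d(n^{1/d})$. Lemmas 1 and 4 complete the proof. ∎

## V. Two Trees Without the Random Check

The random check protects against a bottleneck: many cheap connections between the trees might all pass through a few samples that neither tree has reached. We now prove that lattices have no such bottlenecks, and then give an approximate statement for balanced samples. This section uses the point model.

### A. Lattice roadmaps

Let $S=\{1,\dots,N\}^d$ and $r\ge1$. Let $H$ be the least integer such that every two samples are joined, ignoring obstacles, by a cheapest path with at most $H$ edges. Such a path costs at most $d(N-1)$, and every edge costs at least 1. Together with the shortcut argument in Theorem 2, this gives
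$$H+1\le\min\{dN,\ 2dN/r+2\}.$$

Cheapest walks in $\mathbb Z^d$ are monotone in each coordinate. Indeed, if one step increases a coordinate and another decreases it, moving both entries one unit toward zero shortens both steps and preserves their sum. Cheapest walks therefore stay in the bounding box of their endpoints. It follows that *every reordering of the steps of a cheapest roadmap walk is again a cheapest roadmap walk*.

Lemma 3 allowed its walks to be much longer than necessary. The next lemma produces walks with little overlap and no extra cost.

**Lemma 5 (Linking without loss of cost).** *Let $a_1,\dots,a_k$ be distinct lattice samples, and let $b_1,\dots,b_k$ be distinct lattice samples. Let $g_i,h_i,\lambda$ be real numbers with $g_i+\rho(a_i,b_i)+h_i\le\lambda$ for all $i$. Then there is a family of at least $k/2$ walks such that*

- *each walk $W$ runs from some $a_i$ to some $b_j$, with $g_i+c(W)+h_j\le\lambda$;*
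- *no sample lies on more than $H+1$ of the walks.*

*Proof.* *Step 1: pairing the ends again.* Define the slack $\sigma_{ij}=\lambda-g_i-\rho(a_i,b_j)-h_j$. In the bipartite graph of pairs $(i,j)$ with $\sigma_{ij}\ge0$, take a matching of maximum total slack. Extend it to a maximal matching $\mathcal M$, which still has maximum total slack. All $k$ pairs $(i,i)$ belong to the graph, so maximality gives $|\mathcal M|\ge k/2$.

By linear programming duality for bipartite matching, there are $\phi_i,\psi_j\ge0$ with $\phi_i+\psi_j\ge\sigma_{ij}$ for all $i,j$, and with equality on $\mathcal M$. Thus every walk $W$ from $a_i$ to $b_j$ satisfies
$$g_i+\phi_i+c(W)+\psi_j+h_j\ge\lambda. \tag{3}$$
Call a walk $x_0,\dots,x_H$ from some $a_i$ to some $b_j$ *tight* if equality holds in (3). A tight walk is a cheapest walk between its ends, and it satisfies $g_i+c(W)+h_j\le\lambda$. Each pair in $\mathcal M$ is joined by a tight walk, namely a cheapest path padded with pauses.

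*Step 2: the graph of tight walks.* Form a directed graph $\Gamma$ with layers $0,\dots,H$, consisting of the arcs $(x_l,l)\to(x_{l+1},l+1)$ of all tight walks. Call a directed path from layer $0$ to layer $H$ *full*.

If two tight walks share a vertex of $\Gamma$, exchanging their tails preserves the sum of the left sides of (3), so both new walks are tight. By induction, every full path is a tight walk. Swapping two consecutive steps of a tight walk also gives a tight walk, by the reordering property.

*Step 3: a smallest separator lies at the ends.* This step is Plünnecke's argument for commutative graphs [19] (see [20, Lemma 3.3]), which we include for completeness.

A *separator* is a set of vertices that meets every full path. Among the smallest separators, choose $\Sigma$ with the least sum of layer indices. Suppose that its part $\Sigma_l$ in some layer $0<l<H$ is nonempty.

Consider the full paths that avoid $\Sigma$ outside layer $l$. Let $\Gamma'$ consist of their arcs into and out of layer $l$. The middle layer of $\Gamma'$ lies in $\Sigma_l$ because $\Sigma$ separates, and equals $\Sigma_l$ because $\Sigma$ is smallest.

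Every two-arc path $u\to z\to v$ in $\Gamma'$ extends to one of these full paths. Swapping its two steps changes only the vertex in layer $l$, so the swapped two-arc path also lies in $\Gamma'$. For fixed $u,z$, the new middle vertex determines $v$. For fixed $z,v$, it determines $u$. Hence, with degrees taken in $\Gamma'$,
$$\deg^+(u)\ge\deg^+(z),\qquad\deg^-(v)\ge\deg^-(z). \tag{4}$$

Replacing any subset of $\Sigma_l$ by its in-neighbors in $\Gamma'$, or by its out-neighbors, gives another separator. Hall's condition therefore holds in both directions. So there are injections $z\mapsto z^-$ and $z\mapsto z^+$ on $\Sigma_l$ with $z^-\to z\to z^+$ in $\Gamma'$. The first layer of $\Gamma'$ has strictly more than $|\Sigma_l|$ vertices, since otherwise it could replace $\Sigma_l$ and lower the sum of indices.

Let $e_1$ and $e_2$ be the numbers of arcs of $\Gamma'$ into and out of $\Sigma_l$. By (4), with sums over $z\in\Sigma_l$,
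$$e_1>\sum\deg^+(z^-)\ge\sum\deg^+(z)=e_2\ge\sum\deg^-(z^+)\ge\sum\deg^-(z)=e_1 .$$
This is a contradiction, so $\Sigma$ lies in layers $0$ and $H$.

*Step 4: disjoint walks.* The set $\Sigma$ must now contain an end of every pair in $\mathcal M$, so $|\Sigma|\ge k/2$. By Menger's theorem, $\Gamma$ has at least $k/2$ vertex-disjoint full paths. These are tight walks, and together they use each sample at most once in each of the $H+1$ layers. ∎

**Theorem 4 (Two trees on a lattice).** *On a lattice roadmap in the point model, for every instance and every $\lambda\le J$, a two-tree planner makes at most $4(H+1)\kappa(\lambda)$ checks in its $\lambda$-rounds. In particular, it makes at most*
$$8(H+1)\,\mathrm{OPT}\le8dN\cdot\mathrm{OPT}$$
*checks in rounds with key below $J$. On an infeasible instance, these are all its checks.*

*Proof.* Keys are finite and $\kappa$ is nondecreasing, so we may assume that $\lambda$ is finite. Suppose that there are $k$ rounds with key at most $\lambda$. By (P1) and (P3), Lemma 5 applies to them. By Lemma 2, each resulting walk has weight at least 1 under any $\lambda$-certificate. Thus $k/2\le(H+1)\kappa(\lambda)$, and each round makes at most two checks.

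For the second claim, let $\lambda$ be the largest key below $J$ and apply Lemma 1. ∎

Leaving out the rounds with key exactly $J$ is the usual convention in heuristic search [7], [9]. Remark 2 shows that it is necessary here.

Theorem 4 also gives a running-time bound that is polynomial in the dimension, although the roadmap has $N^d$ samples.

**Corollary 1 (Small obstructions are found quickly).** *Consider the lattice with $r=1$ in the point model. Suppose that some $k$ invalid samples meet every $s$–$t$ path of cost at most $\lambda$. Then front-to-front search proves that no such path is valid with at most $4dNk$ checks, in time polynomial in $d$, $N$ and $k$.*

*Proof.* The $k$ samples give $\kappa(\lambda)\le k$. By Theorem 4, within $4dNk$ checks the search either stops or has minimum key above $\lambda$. Here $\rho$ is the $\ell_1$ distance. A round therefore needs only two shortest-path computations on the checked samples and their neighbors, followed by a scan over pairs of those neighbors. ∎

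### B. Balanced samples

On any finely balanced sample set, two trees nearly match every lower bound on $J$ that a small certificate proves.

**Theorem 5 (Two trees on balanced samples).** *Let $S$ be $(\varepsilon,\beta)$-balanced with $\varepsilon\le1/4$. In the point model, for every instance and every finite $\lambda\le J$, a two-tree planner makes at most*
$$2(\beta T+2)\,\kappa(\lambda)/\varepsilon$$
*checks in rounds with key at most $\lambda'=(1-3\varepsilon)\lambda-r$.*

*Proof.* Suppose that there are $k\ge1$ such rounds. Apply the coupling from Lemma 3 to their lists $(a_i)$ and $(b_j)$. It gives uniform indices $i,j$, and points $Z_0,Z_1$ in the cells of $a_i,b_j$. The coupling minimizes the expected distance, so it does at least as well as one with $i=j$. By (P1),
$$\mathbb E\big[g_i+\|Z_0-Z_1\|+h_j\big]\le\lambda'+2\varepsilon r .$$

Mark the segment from $Z_0$ to $Z_1$ at spacing $\delta=(1-2\varepsilon)r$, with a uniformly random offset. Let $W$ start at $a_i$, visit a uniform sample in the cell of each mark, and end at $b_j$. Its steps have length at most $\delta+2\varepsilon r=r$. The expected number of marks is $\mathbb E\|Z_0-Z_1\|/\delta$, so
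$$\mathbb E\big[g_i+c(W)+h_j\big]\le\frac{\lambda'+2\varepsilon r}{1-2\varepsilon}+r=\frac{1-3\varepsilon}{1-2\varepsilon}\,\lambda\le(1-\varepsilon)\lambda .$$
By Markov's inequality, $g_i+c(W)+h_j\le\lambda$ with probability at least $\varepsilon$. Lemma 2 then gives $\mathbb E\,p(W)\ge\varepsilon$ for every $\lambda$-certificate $p$.

The expected number of marks in a cell $C$ is at most
$$\frac D\delta\int_0^1\Pr[Z_\tau\in C]\,d\tau\le\frac{T\beta\nu\operatorname{vol}C}{k}.$$
Counting the two ends as well, each sample lies on $W$ with probability at most $(\beta T+2)/k$. Hence $\varepsilon\le(\beta T+2)\kappa(\lambda)/k$. ∎

### C. Sampling and cost generalizations

Theorems 2 and 5 require only balance, so they apply equally to deterministic and to non-uniform sample sets that have this property. Lemma 5 uses only that costs are translation-invariant and that the steps of a cheapest walk can be reordered. The bounds of Theorem 4 in terms of $H$ therefore also hold on a discrete torus, for any symmetric generating set of motion primitives with positive symmetric costs.

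## VI. Lower Bounds

The hard instances consist of many walls. All but one have a hidden hole. A planner that knows the intact wall needs to check only that wall, whereas other planners must search most of them.

**Lemma 6 (Hidden holes).** *Let $F_1,\dots,F_M$ be disjoint sets of $w$ items each, and fix the labels of all other items. Let $Y$ range over the instances with exactly one valid item, the hole, in each $F_j$. Let $Y_j$ be $Y$ with hole $j$ made invalid. Suppose that $Y_j$ always has a larger optimal cost than $Y$. Then every correct planner makes at least $Mw/32$ checks in expectation on some $Y_j$.*

*Proof.* Choose the holes independently and uniformly. For any planner run on $Y$,
$$\mathbb E[\text{checks in }F_j]\ge\frac w2\,\Pr[\text{hole }j\text{ is checked}]. \tag{5}$$
To see this, fix the other holes and the planner's random choices. Until it checks hole $j$, the planner follows its run on $Y_j$, which checks some $k$ distinct items of $F_j$. It finds the hole with probability $k/w$. Its expected number of checks in $F_j$ is at least $\sum_{l=0}^{k-1}(1-l/w)\ge k/2$.

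Now suppose that a correct planner makes at most $Q$ checks in expectation on every $Y_j$. Halt it before it exceeds $4Q$ checks. The halted planner gives an answer that is correct for $Y_j$ with probability at least $1/2$ on $Y_j$, and at most $1/4$ on $Y$. So on $Y$ it checks hole $j$ with probability at least $1/4$. Summing (5) over $j$ gives $4Q\ge Mw/8$. ∎

In the point model, call a planner *forward* if it checks only $s$ and neighbors of samples that it has joined to $s$ by a verified path.

**Theorem 6 (Lower bounds).** *In the setting of Theorem 3, let $s=(0,1,\dots,1)$, $t=(1,\dots,1)$ and $r\le1/10$. With probability at least $1-2/n$, the following hold.*

- *(a) In the point model, every correct planner has competitive ratio $\Omega(1/r)$, with an absolute constant.*
- *(b) In the edge model, every correct planner has ratio $\Omega_d(1/r)$.*
- *(c) In the point model, every correct forward planner has ratio $\Omega_d(1/r^d)$.*
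- *(d) If $d\ge3$ and $r$ is small enough in terms of $d$, every correct planner has ratio $\Omega_d(1/r)$ in the point model even over feasible instances.*

*Proof.* Assume (1). Samples in equal or face-adjacent cells are adjacent, so the samples in any box of cells form a connected subgraph. Put $R=rL\ge4\sqrt d$ and $q=\lceil R\rceil$, so that $r\le q/L\le1.2r$.

Group the $L$ layers of cells along the first axis into $B=\lfloor L/q\rfloor$ *slabs* of $q$ layers, adding any remainder to the last slab. Edges join only samples in equal or consecutive slabs. Every slab but the last holds at most $2.4nr$ samples.

*(a)* Let the walls be slabs $2,4,\dots,2M$, where $M=\lfloor(B-1)/2\rfloor\ge1/(4r)$. Samples outside the walls are valid. Samples in a wall are invalid, except for its hole.

Consider a sample in layer $l$ of a wall, where $0.04R+3\le l\le0.96R-1$. Its row of cells contains samples just before and just after the wall. Both are within distance $\sqrt{(0.96R)^2+d}\,/L\le r$ of it. There are at least $\lfloor0.92R-4\rfloor\ge R/10$ such layers, each with at least $n/(2L)$ samples. So we may choose $w\ge nr/20$ of these samples in each wall as its set $F_j$.

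Every $Y$ is feasible, and every $Y_j$ is infeasible. By Lemma 6, every correct planner makes $\Omega(n)$ checks on some $Y_j$. On that instance $\mathrm{OPT}\le2.4nr$, because a planner can check wall $j$, stop if it is intact, and otherwise check everything.

*(b)* Let wall $j$ consist of the edges between slabs $j$ and $j+1$, for $j<B$, and let all other edges be valid. Any wall edge can serve as a hole. By (1), a wall has at least $L^{d-1}\mu^2/4$ edges. By (2), it has $O_d(L^{d-1}\mu^2)$ edges. Lemma 6 gives a ratio $\Omega_d(B)=\Omega_d(1/r)$.

*(c)* Take $Y$ as in (a), and form $Y'$ by making every neighbor of $t$ invalid. These neighbors lie in the last slab. The instance $Y'$ is infeasible, with $\mathrm{OPT}\le\Delta=O_d(nr^d)$.

Suppose that a forward planner makes at most $Q$ checks in expectation on every $Y'$, and halt it as in Lemma 6. On $Y$, it must check a neighbor of $t$ with probability at least $1/4$. It can do so only after finding all $M$ holes. By (5), $Q\ge Mw/32=\Omega(n)$.

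*(d)* We add a long bypass under the walls. Divide every axis as we divided the first. This gives blocks indexed by $(i_1,\dots,i_d)\in\{1,\dots,B\}^d$. The indices of adjacent samples differ by at most 1 in each coordinate. Let $B'$ be the largest odd number not exceeding $B$.

Call the blocks with $i_d\le2$ the *basement*. Its samples are invalid except in a corridor, defined as follows. In the plane $i_3=\dots=i_d=1$, take all blocks with odd $i_1$. For each even $i_1<B'$, add one connecting block, alternately at $i_2=B$ and $i_2=1$. Above each end of this winding chain, add the block with $i_d=2$. Above the basement, build $M$ walls as in (a), with $2M<B'$ and $w=\Omega(nr)$.

If every hole is open, each chamber between walls can be crossed at cost at most $Tr\le3\sqrt d$ by following a straight segment from cell to cell. Thus $J=O_d(M)$. If some hole is closed, every valid path runs through the whole corridor and visits every connecting block. Then $J=\Theta_d(1/r)$. Choosing $M=\Theta_d(1/r)$ with a small enough constant, we can apply Lemma 6. It gives a feasible instance $Y_j$ on which the planner makes $\Omega_d(n)$ checks.

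To bound $\mathrm{OPT}$ on $Y_j$, check the basement, walls $1$, $j$ and $M$, and an optimal path with the fewest edges. Once the invalid samples found are removed, the region between walls $1$ and $j$ can be entered through at most one sample. The same holds between walls $j$ and $M$. No $s$–$t$ path can enter and then leave such a region. So every path not ruled out is valid in $Y_j$, and the verified path is optimal whatever the unchecked labels are.

This path has $O_d(r^{-2})$ samples, and $r^{-2}\le nr$ because $d\ge3$ and $nr^d\ge1$. Hence $\mathrm{OPT}=O_d(nr)$. ∎

For point checks, Theorems 3 and 6 differ by a factor $O(\sqrt d)$. For edge checks at the smallest permitted radius, they differ by a factor $O_d((\log n)^{1/d})$.

**Remark 1 (Lattices).** On the lattice with $r=1$ and $N\ge4$, place $s$ and $t$ in the first and last layers. Use the layers $2,4,\dots,2M$ as walls, with $M=\lfloor N/2\rfloor-1$. Lemma 6 gives a ratio of at least $M/32$ on infeasible instances. So Theorem 4 is optimal there up to a factor $O(d)$.

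**Remark 2 (Ties and approximation).** On the same lattice, let $s=(1,\dots,1)$ and $t=(N,\dots,N)$. Take as a wall the largest level set of $x_1+\dots+x_d$, which has $w\ge N^{d-1}/d$ samples, and give it one random hole.

A planner that knows the hole verifies a monotone, hence optimal, path with at most $dN$ checks. Any correct planner must distinguish the instance from the one with an intact wall, so it finds the hole with probability at least $1/2$. By (5), it makes at least $w/4$ checks on average. Thus no bound like Theorem 4 can include the checks spent on ties. The same example applies to planners that need only return an approximately optimal path.

## VII. Conclusion

For exact planning on random roadmaps with point checks, lazy bi-directional search is within a factor $O(\sqrt d/r)$ of the best planner on every instance. In fixed dimension this order is optimal, and forward search can lose its $d$-th power. On lattices, apart from ties, two trees achieve the corresponding bound without any check away from their fronts. The reason is geometric: in these roadmaps, two large trees cannot be separated by a small barrier.

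Several questions remain. The edge model has a gap of $(\log n)^{1/d}$, and our constants there are not uniform in $d$. We have not shown that the random check can be dropped from Theorem 3, since Theorem 5 gives only an approximate substitute. It would also be useful to extend the running-time bound of Corollary 1 to random samples, and to find the optimal ratio under differential constraints, where steps no longer commute.
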